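# Uniformly Efficient Estimation of the Right Tail of Sums of Dependent Log-Normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\ell$ be the probability that a sum of $d$ dependent log-normal variables exceeds a threshold, and let $L=\ln(1/\ell)$. Known estimators of $\ell$ are efficient when the model is held fixed and the threshold tends to infinity, but they can fail badly before that limit is reached. We construct an unbiased importance sampling estimator whose set-up time and relative variance are at most $\exp(\sqrt L\,\mathrm{polylog}(dL))$ for every mean vector, covariance matrix and threshold. Crude Monte Carlo costs $e^L$. The sampling density is a mixture of Gaussians, and we prove that no such mixture can improve on the square root. No algorithm of any kind can improve on it if tensor PCA is as hard as conjectured. We also show that approximating $\ell$ is NP-hard.

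**Keywords:** Log-normal distribution · Rare-event simulation · Logarithmic efficiency · Second-order efficiency · Gaussian mixtures · Computational complexity

## 1 Introduction

In a Black-Scholes market, the value of a portfolio and the time average of a stock price are both sums of dependent log-normals (SLN). The risk of a short position in either is therefore a question about the right tail of the SLN distribution.

Asmussen and Rojas-Nandayapa [4] showed that this tail is asymptotically due to a single large summand. Estimators with asymptotic efficiency guarantees were then given in [3, 8, 17], and for integrals of log-normal fields in [19]. Botev, Salomone and Mackinlay [8] showed how little such guarantees may say about a given problem. In one of their ten-dimensional examples the asymptotic formula is wrong by 37 orders of magnitude. In other examples, estimators with vanishing relative error return far too small an answer, together with a small error estimate.

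Their own estimator does much better in those examples, but its guarantee is again asymptotic. Recent finite-threshold bounds for general Gaussian rare events [16, 20] assume a single dominating point, and mixtures over all dominating points [5] require those points to be enumerated. For a general SLN we know of no bound, uniform in the parameters, that improves on the cost $1/\ell$ of crude Monte Carlo.

This article determines how much efficiency can be guaranteed in the pre-limit. Write $L=\ln(1/\ell)$.

**Right tail estimator.** We give an estimator with total cost $\exp(\sqrt L\,\mathrm{polylog}(dL))$ under no assumption on the model (Theorem 1). It is thus logarithmically efficient along every sequence of problems with $L\to\infty$ and $\ln d=L^{o(1)}$. The second-order efficiency advocated in [8] holds in the same uniform sense.

**Optimality of the exponent.** There are problems on which every mixture of mean shifts costs $e^{\Omega(L)}$ (Lemma 1), and problems on which every mixture of Gaussians costs $e^{\Omega(\sqrt L)}$ (Theorem 2). For arbitrary algorithms, polynomial cost is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and an exponent below $1/2$ would refute the conjectured hardness of tensor PCA (Theorem 3).

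**Relation to earlier techniques.** Tilting a Gaussian by a quadratic approximation of the loss is the delta-gamma method of [13]. Covering a rare event by few tilts is the idea behind nonlinear large deviations [9, 11]. That theory uses mean shifts, which do not suffice here. Our algorithm improves a density greedily, in the spirit of projection pursuit [12] and the perceptron. It was also suggested by the localization and reweighting arguments of [6, 11]. The main new ingredient is Lemma 5, which shows that the rarity of the event itself forces the cubic correction to the delta-gamma approximation to be small.

Section 2 explains why mean shifts fail and states the main theorem. Section 3 builds the estimator, and Section 4 gives the lower bounds. The longer proofs are in the Appendix.

## 2 Estimation in the Pre-Limit

Let $d\ge2$, $\nu\in\mathbb R^d$, and let $\Sigma$ be a positive semidefinite matrix of rank $n$. Choose $a_1,\dots,a_d\in\mathbb R^n$ with $a_i^\top a_j=\Sigma_{ij}$, and put $\sigma_i=|a_i|$. The quantity of interest is
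$$\ell=\mathbb P(S(Z)>\gamma),\qquad S(z)=\sum_{i=1}^d\exp(\nu_i+a_i^\top z),\qquad Z\sim\mathsf N(0,I_n).$$
We write $\phi$ for the density of $Z$, $\Phi$ for the standard normal cdf, and $\overline\Phi=1-\Phi$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $|\cdot|_F$. Constants in $O,\Omega,\Theta$ are absolute.

A positive density $g$ gives the unbiased estimator
$$\hat\ell=\frac{\phi(Z)}{g(Z)}\,\mathbb I\{S(Z)>\gamma\},\qquad Z\sim g.\tag{1}$$
The zero-variance density is $\pi=\phi\,\mathbb I\{S>\gamma\}/\ell$.

### 2.1 Exponentially Tilted Estimators

Call a density $q$ *$\varepsilon$-blind* if there is a set $E_q$ with $\pi(E_q)\ge1-\varepsilon$ and $q(E_q)\le\varepsilon$. Suppose $g$ is a mixture of $k\le1/\varepsilon$ such densities, and let $E$ be the intersection of their sets. By Cauchy-Schwarz,
$$\frac{\mathbb E_g\hat\ell^2}{\ell^2}\ge\frac{\pi(E)^2}{g(E)}\ge\frac{(1-k\varepsilon)^2}{\varepsilon}.\tag{2}$$
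Stratification does not help. With probability at least $1-N\varepsilon$, none of $N$ draws falls in $E$, and the draws outside $E$ contribute at most $k\varepsilon\ell$ on average.

The right-tail estimators of [8, 14] sample only from densities $\mathsf N(m,I)$, so the next result applies to them.

**Lemma 1 (Inefficiency of Mean Shifts).** *There are problems with $L\to\infty$ and $d=O(L)$ for which every $\mathsf N(m,I)$ is $e^{-\Omega(L)}$-blind.*

*Proof.* Take $S(z)=\sum_{k=1}^n2\cosh(\alpha z_k)$ and $\gamma=2n+4n\alpha^2$. As $\alpha\downarrow0$, the event decreases to $\{|z|^2\ge4n\}$. So for small enough $\alpha$ we have $L=\Theta(n)$, and $\pi$ is within $e^{-n}$ in total variation of a rotation-invariant law on that set. Hence
$$E=\{z:\ |z|^2\ge4n,\ |m^\top z|\le|m||z|/10\}$$
has $\pi(E)\ge1-e^{-\Omega(n)}$. On $E$ we have $|z-m|^2\ge3.9n$, which has probability $e^{-\Omega(n)}$ under $\mathsf N(m,I)$. ∎

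### 2.2 Gaussian Mixture Estimator

The remedy is to change the covariance as well as the mean. Running times below count real arithmetic operations, evaluations of $\exp$ and $\ln$, symmetric eigendecompositions and random draws.

**Theorem 1 (Uniform Efficiency).** *Let $W(t)=\exp(c\sqrt t\,\ln^c(dt))$, where $c$ is a suitable absolute constant. There is a deterministic algorithm which, given any $\nu,\Sigma,\gamma$ and any $t\ge2$, runs in time at most $W(t)$ and returns a uniform mixture $g$ of at most $W(t)$ Gaussian densities, one of them $\phi$, for which*
$$\big(\mathbb E_g\hat\ell^4\big)^{1/4}\le W(t)\max\{\ell,e^{-t}\}.$$

The natural choice is $t\approx L$, but $L$ need not be known.

**Corollary 1 (Guaranteed Accuracy).** *Let $\ell>0$ and $\varepsilon,\delta\in(0,1/2)$. A randomized algorithm with input $\nu,\Sigma,\gamma,\varepsilon,\delta$ returns, with probability at least $1-\delta$, an estimate of relative error at most $\varepsilon$ in time $\varepsilon^{-2}\ln(1/\delta)\,W(L+2)^{O(1)}$.*

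*Proof.* For $t=2,4,8,\dots$, take a median of means of $O(W(t)^2\varepsilon^{-2}\ln(t/\delta))$ copies of (1). With probability at least $1-\delta/t$, its error is at most $\varepsilon\max\{\ell,e^{-t}\}$. Stop when the estimate reaches $2e^{-t}$. If all these error bounds hold, we cannot stop while $e^{-t}>\ell$, and we must stop once $e^{-t}\le\ell/4$. ∎

**Corollary 2 (Second-Order Efficiency).** *Let $e^{-t}\le\ell\le1/2$, and let $S_N^2$ be the unbiased sample variance of $N\ge3$ copies of (1). Then*
$$\operatorname{Var}(S_N^2)/\operatorname{Var}^2(\hat\ell)\le8W(t)^6/N.$$

*Proof.* Write $W=W(t)$. Since $g\ge\phi/W$, the estimator vanishes with probability at least $1/(2W)$, so $\operatorname{Var}\hat\ell\ge\ell^2/(2W)$. Also $N\operatorname{Var}(S_N^2)\le\mathbb E_g(\hat\ell-\ell)^4\le2W^4\ell^4$. ∎

## 3 Construction of the Mixture

In this section $r\ge2$ plays the role of $\sqrt{2L}$, and $K\ge c_0\ln(dr)$ for a large absolute constant $c_0$. We write $x\lesssim y$, or $x=\tilde O(y)$, for $x\le K^{O(1)}y$.

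### 3.1 Reduction to a Cubic Polynomial

For a Gaussian density $q$ let $\psi_q=\ln(q/\phi)$, and for a finite family $\mathcal Q$ of them let $\psi_{\mathcal Q}=\max_{q\in\mathcal Q}\psi_q$. We say that a set $A$ *can be $r$-covered* if we can compute, in time $e^{\tilde O(r)}$, a family $\mathcal Q$ with
$$\mathbb E\big[e^{-3\psi_{\mathcal Q}(Z)};\,Z\in A\big]\le e^{-2r^2+\tilde O(r)}.\tag{3}$$
Three observations are used repeatedly.

1. Covers of $e^{\tilde O(r)}$ sets combine into a cover of their union.
2. Since $\mathbb P(\psi_{\mathcal Q}(Z)\ge s)\le|\mathcal Q|e^{-s}$, a family of size $e^{\tilde O(r)}$ containing $\phi$ satisfies (3) as soon as
$$\mathbb P\big(Z\in A,\ \psi_{\mathcal Q}(Z)<r^2/2-\tilde O(r)\big)\le e^{-2r^2+\tilde O(r)}.\tag{4}$$
3. If $r\lesssim1$, then $\{\phi\}$ covers every set. We may therefore assume that $r$ exceeds any fixed power of $K$.

The central case is that of a cubic polynomial $P$ with the following properties, where $\bar P(z)=\mathbb EP(z+Z)$.

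- **(H1)** $\nabla^3P=\sum_{i=1}^dc_ia_i^{\otimes3}$ with given $c_i\ge0$ and $\sigma=\max_i|a_i|\lesssim1/r$. The matrix $H=\sum_ic_ia_ia_i^\top$ has $\|H\|\le1$ and $|H|_F\le r$.
- **(H2)** For $|z|\le2r$ we have $\|\nabla^2P(z)\|\lesssim1$ and $|\nabla^2P(z)|_F+|\nabla\bar P(z)|\lesssim r$.
- **(H3)** For all $s\ge0$ we have $\mathbb P(P(Z)>-s)\le\exp(-r^2/2+\tilde O(r+s))$.

**Proposition 1 (Cubic Events).** *Under (H1)–(H3), the set $\{P>0\}$ can be $r$-covered.*

This is proved in Section 3.3. The Appendix deduces the next two lemmas from it.

**Lemma 2 (Small Variances).** *If every $\sigma_i\le6K/r$ and $\ell\le e^{-r^2/2}$, then $\{S>\gamma\}$ can be $r$-covered.*

**Lemma 3 (Arbitrary Variances).** *If $r$ is an integer and $\ell\le\overline\Phi(r+4)$, then $\{S>\gamma\}$ can be $r$-covered.*

*Proof of Theorem 1.* Run the procedure of Lemma 3 for $r=2,\dots,\lceil\sqrt{2t}\,\rceil$, with $K=c_0\ln(dr)$. Discard any run that exceeds its time bound or meets an undefined operation. Let $\mathcal Q$ consist of $\phi$ and all outputs, and let $g$ be its uniform mixture. Then
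$$\mathbb E_g\hat\ell^4\le|\mathcal Q|^3\,\mathbb E[e^{-3\psi_{\mathcal Q}};S>\gamma].$$
If $\ell>\overline\Phi(6)$, it is enough to note that $\psi_{\mathcal Q}\ge0$. Otherwise take the largest $r$ in the range with $\ell\le\overline\Phi(r+4)$. It satisfies $e^{-r^2/2}\le e^{O(r)}\max\{\ell,e^{-t}\}$, and (3) gives the result. ∎

### 3.2 The Cubic Term Under a Gaussian Tilt

Assume (H1)–(H3). For $q=\mathsf N(\mu,C)$ define
$$D(q)=\mathbb E_q\psi_q,\qquad J(q)=r+\max\{0,-\mathbb E_qP\}.$$
Thus $D(q)$ is the Kullback-Leibler divergence of $q$ from $\phi$, and $J(q)$ measures how far $q$ falls short of the event.

**Lemma 4 (Cost of a Tilt).** *If $D(q)\le2r^2$ and $\|C\|\le3r$, then:*

1. $r^2/2-D(q)\lesssim J(q)$;
2. $\mathbb E_qP\lesssim r+\max\{0,D(q)-r^2/2\}$.

Call $q$ *admissible* if $D(q)\le r^2/2$ and $\|C\|\le2r$. For such $q$, write $z=\mu+Mx$ with $MM^\top=C$, so that $x=(x_0,\dots,x_{n-1})$ is standard normal under $q$.

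We choose $M$ so that its columns $M_1,\dots,M_{n-1}$ are orthogonal to $\mu$ and to each other, with $\lambda_k=|M_k|^2$ nonincreasing for $k\ge1$. To do so, take $M=C^{1/2}O$ with $O$ orthogonal. Let the column $O_0$ be parallel to $C^{1/2}\mu$, and let the others diagonalize the compression of $C$ to $O_0^\perp$.

Let $T$ be the third derivative of $x\mapsto P(\mu+Mx)$, and define its slices $T^{(k)}=(T_{kjl})_{j,l\ge k}$. Let $N$ be the power of two in $(r^2/2,r^2]$. Indices above $n-1$ are ignored throughout.

**Lemma 5 (Rarity Bounds the Cubic Term).** *For admissible $q$,*
$$\sum_{k<N}|T^{(k)}|_F\lesssim\sqrt{rJ(q)}.$$

The proof replaces part of the noise of $q$ by a skewed random shift. This keeps the first two moments and barely changes the divergence, but it increases the mean of $P$ through $T$. If $T$ were large, the event would be easier to reach than (H3) permits.

Lemma 5 leads to a dichotomy at each point $z$: either a quadratic dominates $P$ there, or one of a few explicit tilts makes $z$ much more likely.

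**Lemma 6 (Quadratic Majorant).** *Given an admissible $q$ and $\kappa\ge K$, we can compute in polynomial time a quadratic polynomial $f$ and a list of at most $5d$ Gaussians with these properties. First,*
$$\mathbb E_qf-\mathbb E_qP\lesssim\sqrt{\kappa rJ(q)},\qquad\operatorname{sd}_q(f)\lesssim r^2+\sqrt{\kappa rJ(q)}.$$
*Second, every $z$ outside a set of $q$-probability at most $e^{-2r^2}$ satisfies either $P(z)\le f(z)$, or $\psi_{q'}(z)\ge\psi_q(z)+\kappa$ for some $q'$ in the list.*

### 3.3 Branching Algorithm

Let $c_1$ be a large absolute constant. The algorithm starts from the family $\{\phi\}$ and runs stages $\Delta=r^2/4,\ r^2/8,\dots$ for as long as $\Delta\ge K^{c_1+1}r$. In each stage it sets $\kappa=\Delta/(K^{c_1}r)$.

A *state* is a pair $(m,q)$ with $m\in\mathbb R^n$ and $q=\mathsf N(\mu,C)$. The first applicable rule below assigns to it a quadratic $f$ and a list of *jumps*.

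1. If $D(q)>r^2/2-\Delta+1$, take $f=r^2/2-\Delta-\psi_q$. There are no jumps.
2. If $\|C\|>2r$, let $u$ be a top unit eigenvector of $C$ and take $f(z)=r-(u^\top(z-m))^2$. The jumps lead to $(m\pm\sqrt r\,u,\,q)$.
3. Otherwise $q$ is admissible. Take $f$ from Lemma 6. The jumps lead to $(m,q')$ for $q'$ in its list.

Each state also has a *default move* to $(m,q^+)$, where
$$q^+\propto q\exp\Big(\frac{f}{r^7|\mathbb E_qf|}\Big).$$
From $(0,q_0)$, for each $q_0$ in the current family, follow every path with at most $r^9$ default moves and at most $2K^{c_1}r$ jumps. The next family consists of $q$ and $\mathsf N(m,I)$ for all states visited.

*Proof of Proposition 1.* A path is determined by its length and by the positions and choices of its jumps. Each stage therefore multiplies the size of the family by $(dr)^{\tilde O(r)}=e^{\tilde O(r)}$. There are $O(\ln r)$ stages, so the total time is $e^{\tilde O(r)}$.

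*The default move.* We claim that under each rule
$$\mathbb E_qf<0,\qquad\operatorname{sd}_q(f)\le r^3|\mathbb E_qf|.\tag{5}$$

Under rule 1, $-\mathbb E_qf=D(q)-r^2/2+\Delta>1$. Also $\operatorname{Var}_qf=\mu^\top C\mu+|C-I|_F^2/2=O((1+D(q))^2)$, and $1+D(q)\le r^2|\mathbb E_qf|$.

Under rule 2, let $v=\mathbb E_q(u^\top(Z-m))^2>2r$. Then $-\mathbb E_qf\ge v/2$ and $\operatorname{sd}_q(f)\le\sqrt2\,v$.

Under rule 3, Lemma 4 gives $\Delta\lesssim J(q)$, with an exponent of $K$ that does not depend on $c_1$. For large $c_1$ it follows that $J(q)\ge2r$, so $\mathbb E_qP\le-J(q)/2$. Since $\kappa r=K^{-c_1}\Delta$, Lemma 6 then gives $\mathbb E_qf\le-J(q)/4$ and $\operatorname{sd}_q(f)\lesssim r^2+J(q)$. This proves (5).

When $\theta\operatorname{sd}_q(f)$ is small, $qe^{\theta f}$ is a multiple of a Gaussian density, and $\ln\mathbb E_qe^{\theta f}\le\theta\mathbb E_qf+O(\theta^2\operatorname{Var}_qf)$. Hence $q^+$ is Gaussian, and
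$$f(z)\ge0\quad\Longrightarrow\quad\psi_{q^+}(z)\ge\psi_q(z)+r^{-7}/2.\tag{6}$$

*One stage.* Fix $z$ with $P(z)>0$ and $\psi_{q_0}(z)\ge r^2/2-2\Delta$. We follow a path from $(0,q_0)$ until $\psi_q(z)$ or $\psi_{\mathsf N(m,I)}(z)$ reaches $r^2/2-\Delta$. If $f(z)\ge0$, make the default move. Otherwise there are three cases.

- Rule 1 cannot apply, because we would already have stopped.
- Under rule 2, one of the jumps increases $\psi_{\mathsf N(m,I)}(z)=m^\top z-|m|^2/2$ by at least $r/2$.
- Under rule 3 we have $f(z)<P(z)$. So some jump increases $\psi_q(z)$ by at least $\kappa$, unless $z$ is exceptional for $q$ in Lemma 6.

Neither quantity ever decreases. The path thus ends after at most $2r^7\Delta+1$ default moves and $r+\Delta/\kappa+2$ jumps, so the algorithm follows it.

Along the path $\psi_q(z)\ge0$, that is, $\phi(z)\le q(z)$. The points lost at any one state therefore have $\phi$-probability at most $e^{-2r^2}$. The hypothesis on $q_0$ holds at the first stage with $q_0=\phi$, and each stage supplies it for the next. Summing over all states gives (4). ∎

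## 4 Optimality of the Exponent

The lower bounds rest on the fact that an SLN event can reproduce any small cubic perturbation of the exterior of a ball. For a symmetric trilinear form $T$ on $\mathbb R^n$, write $T(z)=T(z,z,z)$ and $\|T\|=\max_{|u|=1}T(u)$. By a classical theorem of Banach, $|T(x,y,z)|\le\|T\||x||y||z|$.

**Lemma 7 (Embedding a Cubic Form).** *Let $\|T\|\le1$ and $r\ge n\ge4$, and let $\eta>0$ be below a small absolute constant. In polynomial time one can construct an SLN with $\nu=0$ and $d=O(n^4)$ whose event is $\{\rho u:|u|=1,\ \rho>\rho(u)\}$, where*
$$\rho(u)^2=r^2-2\theta\,(T(u)+O(\eta)),\qquad\theta=\frac{\eta r^2}{4n}.$$

*Proof.* Let $\mathcal X\subseteq\{\pm1\}^n$ be a multiset of size $O(n^2)$ whose uniform law has unbiased, four-wise independent coordinates [2]. For $x,y\in\mathcal X$ put
$$a=x+\big(I+T(x,\cdot,\cdot)/\sqrt n\big)^{1/2}y.$$
The matrix under the root lies between $0$ and $2I$, so $|a|\le3\sqrt n$. Averaging over $y$ and then over $x$, the first four moments of $a^\top z$ are
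$$0,\qquad2|z|^2,\qquad3T(z)/\sqrt n,\qquad O(|z|^4).$$
Let $\alpha=\eta/(r\sqrt n)$, $d=|\mathcal X|^2$, $S(z)=\sum_{x,y}e^{\alpha a^\top z}$ and $\gamma=d(1+\alpha^2r^2)$. For $|z|\le2r$,
$$S(z)/d=1+\alpha^2|z|^2+\frac{\alpha^3}{2\sqrt n}T(z)+O(\alpha^4r^4).$$
This remains true if the vectors $\alpha a$ are rounded to rational vectors within distance $(\eta/r)^{10}$. We have $S(0)<\gamma<S(2ru)$, so by convexity each ray crosses the level $\gamma$ exactly once. Solving $S(\rho u)=\gamma$ gives first $\rho^2=r^2(1+O(\eta/n))$, and then the stated formula. ∎

For $\rho^2\ge2n$, the probability $\mathbb P(|Z|>\rho)$ is, within an absolute constant factor, proportional to $\rho^{n-2}e^{-\rho^2/2}$. Hence these problems have $L=\Theta(r^2)$, and
$$\frac{\mathbb P(|Z|>\rho(u))}{\mathbb P(|Z|>r)}=\exp\big(\theta T(u)+O(\theta\eta+1)\big).\tag{7}$$

### 4.1 Gaussian Mixtures

**Theorem 2 (Lower Bound for Gaussian Mixtures).** *There are a constant $c>0$ and problems with $L\to\infty$ and $d=O(L^2)$ for which every Gaussian density is $e^{-c\sqrt L}$-blind. Consequently, every mixture of at most $e^{c\sqrt L}/2$ Gaussians has $\mathbb E_g\hat\ell^2/\ell^2\ge e^{c\sqrt L}/4$.*

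The proof, in the Appendix, applies Lemma 7 to a random $T$. The result is unconditional and allows unlimited time for choosing the mixture.

### 4.2 Arbitrary Algorithms

In order-three tensor PCA one must distinguish $Y=G$ from $Y=\lambda x^{\otimes3}+G$. Here $G$ is a symmetrized standard Gaussian tensor and $x$ is uniform on $\{\pm1\}^n$. For $\lambda=n^{-1+\delta}$ with $0<\delta<1/4$, the best known running time is $\exp(n^{1-4\delta+o(1)})$, and this is conjectured to be optimal [18, 21].

**Theorem 3 (Computational Hardness).** *Fix $\varepsilon\in(0,1/2)$.*

1. *It is NP-hard to approximate $\ell$ within a factor $\exp(L^{1-\varepsilon})$, even when $\nu=0$ and $L$ is polynomially bounded in $d$.*
2. *Suppose a randomized algorithm approximates $\ell$ within a factor of two in time $\exp(L^{1/2-\varepsilon}\mathrm{polylog}(dL))$ times a polynomial in the input length. Then for every $\delta>0$, tensor PCA with $\lambda=n^{-1+\delta}$ is solvable in time $\exp(n^{1-2\varepsilon+o(1)})$. For $\delta<\varepsilon/2$ this contradicts the conjecture.*

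*Proof.* Average (7) over the unit sphere. The function $T$ is $3$-Lipschitz there, and a cap of radius $\eta$ has measure at least $(\eta/3)^n$. For $r\ge n/\eta^2$ this gives
$$\|T\|=\frac1\theta\ln\frac{\ell}{\mathbb P(|Z|>r)}+O(\eta).$$
So an estimate of $\ln\ell$ within $\theta\eta$ determines $\|T\|$ within $O(\eta)$.

For part 1 we use Nesterov's form of the Motzkin-Straus theorem (see [15]). For a graph with clique number $\omega$, the cubic form $\sum_{ij}u_iu_jw_{ij}$, summed over the edges, has squared norm $\frac2{27}(1-1/\omega)$. If $n$ is its number of variables, then $\omega$ is determined once $\eta$ is a small multiple of $n^{-2}$. Taking $r$ to be a large enough power of $n$ ensures $L^{1-\varepsilon}\le\theta\eta$.

For part 2 take $T=Y/(2\lambda n^{3/2})$. With high probability $\|G\|=O(\sqrt n)$, so $\|T\|$ is $o(1)$ under one hypothesis and $1/2+o(1)$ under the other. A small constant $\eta$ and $r=n/\eta^2$ then suffice, giving $L=\Theta(n^2)$ and $d=O(n^4)$. ∎

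## 5 Conclusions

Logarithmic and second-order efficiency can be guaranteed for the SLN right tail without freezing the model. For polynomially many summands, the worst-case cost is $\exp(L^{1/2+o(1)})$. This rate is optimal among Gaussian mixtures, and among all algorithms under the tensor PCA conjecture. By Theorem 3, pre-limit failures like those observed in [8] must occur for every polynomial-time method, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are complexity results. The power of the logarithm in Theorem 1 is large, the dependence on $d$ is quasi-polynomial, and we make no claim that the algorithm is competitive on problems of ordinary size. We do not know whether the dependence on $d$ can be made polynomial, or whether the lower bounds persist when all correlations are positive.

## Appendix

We use the Gaussian Poincaré and isoperimetric inequalities [7], Lemma 8 at the end of this Appendix, and the following facts.

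**(G1)** By Ehrhard's inequality [10], if $F$ is convex then the $\Phi(t)$-quantile of $F(Z)$ is convex in $t$. Suppose $\ell\le\overline\Phi(t)$ with $t>0$, and let $\Gamma=\gamma-\operatorname{median}(S)$. Then
$$\mathbb P(S\ge\gamma-\Gamma)\ge\tfrac12,\qquad\mathbb P(S>\gamma-s\Gamma)\le\overline\Phi((1-s)t)\quad(0\le s\le1).$$

**(G2)** By the Neyman-Pearson lemma, $\mathbb P(Z\in A)\le\overline\Phi(t)$ implies $\mathbb P(Z+v\in A)\le\overline\Phi(t-|v|)$.

**(G3)** A Hermite component of degree $k$ satisfies $\|Y_k\|_4\le3^{k/2}\|Y_k\|_2$ (hypercontractivity [7]). In particular, a quadratic polynomial of a Gaussian vector is at least its mean with probability $\Omega(1)$.

**(G4)** For $q=\mathsf N(\mu,C)$ we have $2D(q)=|\mu|^2+\operatorname{tr}(C-I)-\ln\det C$. Splitting the eigenvalues of $C$ at $2$ gives $C-I=C_1+C_2$, with
$$\|C_1\|\le1,\qquad C_2\succeq0,\qquad|C_1|_F^2+\operatorname{tr}C_2\le8D(q).$$
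So if $D(q)\le2r^2$, then $|\langle B,C-I\rangle|=O(r|B|_F+r^2\|B\|)$ for all $B$.

**(G5)** If $c_i\ge0$ and $|s_i|\le s$, then $\sum_ic_is_ib_ib_i^\top$ has operator and Frobenius norms at most $s$ times those of $\sum_ic_ib_ib_i^\top$.

For a trilinear form $T$ we write $T(v,B)=\sum T_{jkl}v_jB_{kl}$. We put $u_i=a_i/\sigma_i$ when $\sigma_i>0$.

### Proof of Lemma 2

If $S$ is constant the event is empty, so assume it is not. Since $r$ is large, $\ell\le\overline\Phi(r-1)$. Let $\sigma=\max_i\sigma_i$, and define
$$c_i(m)=e^{\nu_i+a_i^\top m+\sigma_i^2/2},\qquad\bar S(m)=\mathbb ES(m+Z)=\sum_ic_i(m),\qquad H(m)=\nabla^2\bar S(m).$$
The Hermite components $Y_k$ of $S(m+Z)$ satisfy $\|Y_1\|_2=|\nabla\bar S(m)|$ and
$$\|Y_k\|_2^2=\frac1{k!}\sum_{i,j}c_i(m)c_j(m)(a_i^\top a_j)^k\le\frac{\sigma^{2k-4}}{k!}|H(m)|_F^2\qquad(k\ge2),\tag{8}$$
with equality for $k=2$.

*Step 1: derivative bounds.* We claim that for $|m|\le r$,
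$$U(m):=\max\big\{\|H(m)\|,\ |H(m)|_F/r,\ |\nabla\bar S(m)|/r\big\}\lesssim\Gamma/r^2.\tag{9}$$
Put $m'=(1-1/K)m$, $\rho=r/(2K)$ and $Y=S(Z+m')$. Then $H(m)\preceq e^6H(m')$, and (G2) gives
$$\mathbb P(S(Z\pm m'+v)>\gamma)\le\overline\Phi(2\rho-1-|v|).$$
By convexity $Y\ge2S(Z)-S(Z-m')$, so $\mathbb P(Y\ge\gamma-2\Gamma)\ge1/3$.

Fix $v$ with $|v|=\rho$. With positive probability we have at once $Y\ge\gamma-2\Gamma$, $S(Z+m'\pm v)\le\gamma$, and $\max_i|a_i^\top Z|\le1/2$. On that event, since $2\cosh s-2\ge s^2$,
$$4\Gamma\ge S(Z+m'+v)+S(Z+m'-v)-2Y\ge e^{-1}v^\top H(m')v.$$
This bounds $\|H(m)\|$ as required.

Next let $y(t)$ be the $\Phi(t)$-quantile of $Y$. We have $y(1)\ge\gamma-2\Gamma$ and $y(\rho)\le\gamma$. By (G1), $y(t)-y(-t)\le8t\Gamma/\rho$ for $1\le t\le\rho/2$. An independent copy $Y'$ therefore satisfies
$$\mathbb P(|Y-Y'|>8t\Gamma/\rho)\le4\overline\Phi(t).$$
On the other hand, (8) and (G3) give $\|Y-Y'\|_4=O(\operatorname{sd}Y)$, so $\mathbb P(|Y-Y'|\ge\operatorname{sd}Y)=\Omega(1)$ by Paley-Zygmund. Taking $t$ to be a large constant yields $\operatorname{sd}Y=O(\Gamma/\rho)$.

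By (8), this bounds $|H(m')|_F$ and hence $|H(m)|_F$. Applied with $m=0$, it bounds $|\nabla\bar S(0)|$. Integrating $H$ from $0$ to $m$ completes (9).

*Step 2: cells.* Let $\mathcal N$ be the set of points reached from $0$ in at most $\lceil r\rceil$ moves. A move adds some $\pm\sqrt r\,u_i$ and then projects onto the ball of radius $r$. Thus $|\mathcal N|=e^{\tilde O(r)}$. Define the cells
$$\mathcal C_m=\{z:\ |a_i^\top(z-m)|\le\sigma_i\sqrt r\ \text{ for all }i\}.$$
If $z\notin\mathcal C_m$, adding a suitable $\pm\sqrt r\,u_i$ increases $m^\top z-|m|^2/2$ by at least $r/2$. The projection, onto a point $ru$ with $|u|=1$, can decrease this quantity only if $u^\top z>r$, and then it leaves it above $r^2/2$.

So every $z$ either lies in a cell with $m\in\mathcal N$, or has $\psi_{\mathsf N(m,I)}(z)\ge r^2/2$ for some $m\in\mathcal N$. It remains to cover $\{S>\gamma\}\cap\mathcal C_m$ for a fixed $m$.

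*Step 3: the cubic.* Drop $m$ from $c_i$, $H$ and $U$. With $t_i=a_i^\top(z-m)$, the Hermite expansion up to degree three is
$$S_3(z)=\sum_ic_i\Big(1+t_i+\frac{t_i^2-\sigma_i^2}2+\frac{t_i^3-3\sigma_i^2t_i}6\Big).$$
Under $\mathsf N(m,I)$, the remainder $R=S-S_3$ has mean zero, and (8) gives $\mathbb E|\nabla R|^2\le\sigma^4|H|_F^2$. Its Hessian is
$$\nabla^2R=\sum_ic_i\big(e^{t_i-\sigma_i^2/2}-1-t_i\big)a_ia_i^\top.$$
This is at least $-\sigma^2H/2$ everywhere, and at most $r\sigma^2H$ on $\mathcal C_m$. The cell has $\mathsf N(m,I)$-probability at least $1-2de^{-r/2}\ge3/4$.

Apply Lemma 8 with $t=3r$, to $-R$ on $\mathbb R^n$ and to $R$ on $\mathcal C_m$, and then apply (G2). Outside a set of $\phi$-probability at most $2\overline\Phi(2r)\le e^{-2r^2}$, we obtain
$$R\ge-K^3rU\ \text{ on }\mathbb R^n,\qquad R\le K^3rU\ \text{ on }\mathcal C_m.$$
Put $P=(S_3-\gamma)/U+K^3r$, which is computable. Apart from the exceptional set, $\{S>\gamma\}\cap\mathcal C_m\subseteq\{P>0\}$.

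Property (H1) holds with weights $c_i/U$. Property (H2) follows from (G5), because
$$\nabla^2P=\nabla^2\bar P=U^{-1}\sum_ic_i(1+t_i)a_ia_i^\top,\qquad\nabla\bar P(m)=\nabla\bar S(m)/U,$$
and $|t_i|\le18K$ when $|z|\le2r$.

Finally, off the exceptional set, $P>-s$ implies $S>\gamma-s'\Gamma$, where $s'=U(s+2K^3r)/\Gamma\lesssim(s+r)/r^2$ by (9). By (G1) this has probability at most $\exp(-r^2/2+r+s'r^2)$, a bound that is trivial when $s'>1$. This is (H3), and Proposition 1 applies. ∎

### Proof of Lemma 3

Call $i$ *volatile* if $\sigma_ir>K$. For such $i$ let $v=(r+2)u_i$. By (G1) and (G2), with probability at least $1/2-3\overline\Phi(2)>0$ we have $S(Z)\ge\gamma-\Gamma$, $S(Z\pm v)\le\gamma$ and $u_i^\top Z\ge-2$. On that event,
$$2\Gamma\ge S(Z+v)+S(Z-v)-2S(Z)\ge e^{\nu_i-2\sigma_i}\big(2\cosh(\sigma_i(r+2))-2\big)\ge\tfrac12e^{\nu_i+\sigma_ir}.$$
Define
$$\gamma'=\gamma-e^{-K}\sum_{i\text{ volatile}}e^{\nu_i+\sigma_ir}.$$
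Then $\gamma-\gamma'\le4de^{-K}\Gamma\le\Gamma/(r+4)$, so $\mathbb P(S>\gamma')\le\overline\Phi(r)$ by (G1).

Call $i$ *active at $z$* if it is volatile and $u_i^\top z\ge r-K/\sigma_i$. If $S(z)>\gamma$, then any partial sum containing all non-volatile and all active terms exceeds $\gamma'$. The points with no active index are thus covered by Lemma 2, applied to the non-volatile terms and the threshold $\gamma'$.

A half-space $\{u^\top z\ge r\}$ with $|u|=1$ is covered by $\mathsf N(ru,I)$. Set aside these half-spaces for the directions of all nonzero $u_i+u_j$, including $i=j$.

For a remaining point $z$ of the event, let $i$ be an active index with the largest $\sigma_i$. Every active $j$ satisfies
$$r|u_i+u_j|>(u_i+u_j)^\top z\ge2(r-K/\sigma_j)>0,$$
and so $|u_i-u_j|^2\le8K/(r\sigma_j)$. Hence the component $a_j'$ of $a_j$ orthogonal to $u_i$ obeys
$$|a_j'|^2\le8K\sigma_i/r.\tag{10}$$
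Non-volatile indices also satisfy (10). If $S_{[i]}$ denotes the sum of all terms satisfying (10), then $S_{[i]}(z)>\gamma'$.

Write $z=\tau u_i+y$ with $y\perp u_i$, so that $0<r-K/\sigma_i\le\tau<r$. By convexity, for $t=\lfloor\tau\rfloor$ or $t=\lceil\tau\rceil$ the point $y$ belongs to
$$A_{i,t}=\{y\in u_i^\perp:\ S_{[i]}(tu_i+y)>\gamma'\}.$$
For each $y\in A_{i,t}$, convexity also gives $S(\tau'u_i+y)>\gamma'$ for all $\tau'\ge t$ or for all $\tau'\le t$. The Gaussian measure of $A_{i,t}$ is therefore at most
$$\overline\Phi(r)/\overline\Phi(t)\le e^{-\rho^2/2},\qquad\text{where }\rho^2=r^2-t^2\le2r(K/\sigma_i+1).$$

If $\rho^2\le4r$, use the standard Gaussian alone on $u_i^\perp$. Otherwise $\rho^2\le4rK/\sigma_i$, so (10) gives $|a_j'|\le6K/\rho$, and Lemma 2 provides a $\rho$-cover of $A_{i,t}$. In both cases the expectation in (3) for $A_{i,t}$ is at most $e^{-2\rho^2+\tilde O(r)}$.

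Multiply each of these densities by $\mathsf N(t,1)$ in the variable $\tau$. On the set $\{|\tau-t|\le1,\ y\in A_{i,t}\}$, the expectation in (3) is then at most
$$e^{-2t^2+4t}\,e^{-2\rho^2+\tilde O(r)}=e^{-2r^2+\tilde O(r)}.$$
There are at most $d(r+1)$ pairs $(i,t)$ to consider, which finishes the proof. ∎

### Proof of Lemma 4

Part 1 follows from (H3) and the inequality
$$\mathbb P\big(P(Z)>\mathbb E_qP-\tilde O(r)\big)\ge e^{-D(q)-\tilde O(r)},\tag{11}$$
which we now prove. Let $B=\nabla^2P(\mu)$ and $F(h)=h^\top Bh/2$. Since $P$ is cubic,
$$P(\mu+h)+P(\mu-h)=2P(\mu)+2F(h),\qquad\mathbb E_qP=P(\mu)+\tfrac12\langle B,C\rangle.\tag{12}$$
Let $u$ be a unit vector with $\mu=|\mu|u$, and let $C'=C-Cuu^\top C/(u^\top Cu)$ be the conditional covariance on $u^\perp$. Since $\operatorname{tr}(C-C')\le3r$, we have
$$s:=\tfrac12\langle B,C'\rangle\ge\tfrac12\langle B,C\rangle-\tilde O(r).$$
Let $\phi'$ be the standard Gaussian on $u^\perp$. By the chain rule, the divergence of $\mathsf N(0,C')$ from $\phi'$ is at most $D'=D(q)-|\mu|^2/2$. We claim that
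$$\phi'(F\ge s-1)\ge e^{-D'}r^{-13}.\tag{13}$$

If $s\le\mathbb E_{\phi'}F$, this follows from (G3). Otherwise $\mathbb E_{\phi'}F<s<\sup_{u^\perp}F$, and there is $\theta>0$ for which the Gaussian $p\propto e^{\theta F}\phi'$ has $\mathbb E_pF=s$. Its divergence from $\phi'$ is $\theta s-\ln\mathbb E_{\phi'}e^{\theta F}$, which is at most $D'$ by the Gibbs variational inequality. Thus $\phi'\ge e^{-D'}p$ on $A=\{s-1\le F\le s\}$.

By (G4), the covariance of $p$ has norm $O(r^2)$. In coordinates that standardize $p$, we therefore have $\|\nabla F\|_4^2\lesssim r^6$. Let $\tilde F$ be $F$ truncated to $[s-1,s]$. The Poincaré and Cauchy-Schwarz inequalities give $\operatorname{Var}_p\tilde F\lesssim r^6\sqrt{p(A)}$. By (G3), both $p(F\ge s)$ and $p(F\le s)$ are $\Omega(1)$, so either $p(A)$ or $\operatorname{Var}_p\tilde F$ is $\Omega(1)$. Hence $p(A)\ge r^{-13}$, which proves (13).

Now consider
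$$E=\{h'+tu:\ h'\perp u,\ F(h')\ge s-1,\ |t|\le1,\ t\,u^\top Bh'\ge0\}.$$
This set is symmetric and has Gaussian measure at least $e^{-D'}r^{-13}/3$. On it, $F\ge s-\tilde O(1)$ and $\phi(\mu+h)\ge\phi(h)e^{-|\mu|^2/2-2r}$. By (12), at least half of $E$, by measure, satisfies $P(\mu+h)\ge P(\mu)+F(h)$. This proves (11).

For part 2, note that by part 1 there is $r_1\lesssim r$ such that $D(q)\le r^2/2-r_1$ implies $\mathbb E_qP<0$. If $D(q)$ is larger, define
$$1-\eta=\frac{r^2/2-r_1}{D(q)},\qquad q_\eta=\mathsf N\big((1-\eta)\mu,\ I+(1-\eta)(C-I)\big).$$
The divergence is convex in $(\mu,C)$, so $D(q_\eta)\le r^2/2-r_1$ and $\mathbb E_{q_\eta}P<0$. Moreover,
$$\mathbb E_{q_\eta}P=\bar P((1-\eta)\mu)+\tfrac{1-\eta}2\big\langle(1-\eta)\nabla^2P(\mu)+\eta\nabla^2P(0),\ C-I\big\rangle.$$
By (H2) and (G4), this expression is $\tilde O(r^2)$-Lipschitz in $\eta$. Thus $\mathbb E_qP\lesssim\eta r^2=O(D(q)-r^2/2+r_1)$. ∎

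### Proof of Lemma 5

Put $b_i=M^\top a_i$ and $\tilde H=M^\top HM$, so that $T=\sum_ic_ib_i^{\otimes3}$. Let $\Pi_k$ project onto the coordinates with index at least $k$. From (H1), (G4) and admissibility,
$$|b_i|^2\lesssim1/r,\qquad\|\tilde H\|\le2r,\qquad|\tilde H|_F\le2|H|_F+|C_2|_F=O(r^{3/2}).\tag{14}$$
For $k\ge1$ we have $\|M\Pi_k\|^2=\lambda_k$, and so
$$|\Pi_kb_i|^2\le\sigma^2\lambda_k,\qquad\|\Pi_k\tilde H\Pi_k\|\le\lambda_k,\qquad|\Pi_k\tilde H\Pi_k|_F\le\lambda_kr.\tag{15}$$
Eigenvalue interlacing and (G4) give, for $1\le k\le N$,
$$k\lambda_k\le\Lambda_k:=\lambda_1+\dots+\lambda_k\le2k+8D(q)\le6r^2.\tag{16}$$
In particular $\lambda_N\le12$. By (14) and (G5), $|T^{(0)}|_F\lesssim r$.

For powers of two $j<N$ let $I_j=\{j,\dots,2j-1\}$, and let $I_N=\{N,N+1,\dots\}$. For powers of two $j\le k\le N$ with $j<N$, let $F_{jk}$ be the Frobenius norm of $T$ restricted to $I_j\times I_k\times\{k,k+1,\dots\}$. By symmetry and Cauchy-Schwarz,
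$$\sum_{l\in I_j}|T^{(l)}|_F\le\Big(2j\sum_{k\ge j}F_{jk}^2\Big)^{1/2}.$$
There are $O(\ln^2r)$ pairs $(j,k)$, so it suffices to show that
$$jF_{jk}^2\lesssim rJ(q).\tag{17}$$

For $k=N$, expanding the square and using (15) gives $F_{jN}^2\le\sigma^2\lambda_j|\Pi_N\tilde H\Pi_N|_F^2\lesssim\lambda_j$. Then (17) follows from (16). Assume from now on that $k<N$.

*A skewed shift.* Let $b_i|_I$ be $b_i$ with the coordinates outside $I$ set to zero, and define
$$\alpha_i=\frac{b_i|_{I_j}}{\sigma\sqrt{\lambda_j}},\qquad\beta_i=\frac{b_i|_{I_k}}{\sigma\sqrt{\lambda_k}},\qquad\omega_i=\frac{\Pi_kb_i}{\sigma\sqrt{\lambda_k}},\qquad w_i=\sigma^2c_i.$$
By (15), these vectors have norm at most one, and each of $\sum w_i\alpha_i\alpha_i^\top$, $\sum w_i\beta_i\beta_i^\top$ and $\sum w_i\omega_i\omega_i^\top$ is at most $I$. With $t_i=\max\{|\alpha_i|,|\beta_i|\}$, taking traces gives $\sum w_it_i^2\le j+k\le2k$.

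Let $s_1,s_2$ be independent random signs. With probability $w_it_i^2/(2k)$ set
$$v=\frac16\Big(s_1\sqrt j\,\frac{\alpha_i}{t_i}+s_2\sqrt k\,\frac{\beta_i}{t_i}+s_1s_2\sqrt k\,\omega_i\Big),$$
and with the remaining probability set $v=0$. Then
$$\mathbb Ev=0,\qquad V:=\mathbb Evv^\top\preceq I/24,\qquad|v|^2\le k/4,\qquad|Mv|^2\le\Lambda_k/4,\qquad\mu^\top Mv=0.$$
In $T(v,v,v)$, only the product of all three summands survives averaging over the signs. Hence
$$\mathbb ET(v,v,v)=\frac{\sqrt j}{72}\sum_iw_iT(\alpha_i,\beta_i,\omega_i)=\frac{\sqrt j\,F_{jk}^2}{72\,\sigma\sqrt{\lambda_j}\,\lambda_k}.\tag{18}$$

*Compensating in the covariance.* Let $\Pi$ project onto the coordinates $1,\dots,k$, and let $\tau=|Mv|^2/\Lambda_k\in[0,1/4]$. Define
$$B=-V-(\tau-\mathbb E\tau)\Pi,\qquad q_v=\mathsf N\big(\mu+Mv,\ M(I+B)M^\top\big).$$
The matrix $B$ has norm at most $1/2$ and trace norm at most $k/2$. It was chosen so that $\operatorname{tr}(MBM^\top)=-|Mv|^2$ for every outcome of $v$. Consequently
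$$D(q_v)=D(q)-\tfrac12\ln\det(I+B)\le r^2/2+k.$$
Part 2 of Lemma 4 now gives $\mathbb E_{q_v}P\lesssim r+k$ for every outcome.

Since $\mathbb EB=-V$, the mixture of the $q_v$ has the same mean and covariance as $q$. Only the cubic part of $P$ sees a difference:
$$\mathbb E\,\mathbb E_{q_v}P=\mathbb E_qP+\tfrac16\mathbb ET(v,v,v)-\tfrac12T(\xi,\Pi),\qquad\xi=\mathbb E[\tau v].$$
Here $|\xi|\le1$. By Cauchy-Schwarz, (14) and (16),
$$T(\xi,\Pi)^2\le\xi^\top\tilde H\xi\,\sum_ic_i|\Pi b_i|^4\le2r\,\max_i|b_i|^2\,\Lambda_k\lesssim r^2.$$
Hence (18) is $\lesssim J(q)+k$. Using (16) and $\lambda_k\le2r$, we conclude that
$$jF_{jk}^2\lesssim\sigma\sqrt{j\lambda_j}\,\big(\lambda_kJ(q)+k\lambda_k\big)\lesssim rJ(q)+r^2.$$
Since $J(q)\ge r$, this is (17). ∎

### Proof of Lemma 6

We keep the notation of the preceding proof and work in the coordinates $x$. Let $b_i^*=\Pi_Nb_i$. Grouping the cubic monomials by their smallest index gives
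$$P=P_2+\sum_{k<N}x_k\,(x^\top Q_kx-\operatorname{tr}Q_k)+R,\tag{19}$$
where $P_2$ is quadratic, each $Q_k$ is symmetric with $|Q_k|_F\le|T^{(k)}|_F$, and
$$R=\frac16\sum_ic_i\big((b_i^{*\top}x)^3-3|b_i^*|^2\,b_i^{*\top}x\big).$$
The last two terms of (19) are odd, so $\mathbb E_qP_2=\mathbb E_qP$.

Say that $x$ *passes* if no $q'$ in the list has $\psi_{q'}\ge\psi_q+\kappa$ at $x$. We choose the list so that both odd terms are controlled at passing points.

*The slices.* For $\|B\|\le1/4$, the Gaussian $q_B\propto q\,e^{x^\top Bx}$ satisfies
$$\psi_{q_B}-\psi_q=x^\top Bx+\tfrac12\ln\det(I-2B)\ge x^\top Bx-\operatorname{tr}B-2|B|_F^2.$$
For each $Q_k\ne0$ put $Q=\hat Q_k=Q_k/|Q_k|_F$. Let $\Pi'$ project onto the eigenspaces of $Q$ with eigenvalues exceeding $\kappa^{-1/2}$ in absolute value. Its rank is at most $\kappa$. Put $Q'=Q(I-\Pi')$, and add to the list the three Gaussians $q_B$ with $B=\pm\sqrt\kappa\,Q'/4$ and $B=\Pi'/4$.

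A passing $x$ then satisfies
$$|x^\top Q'x-\operatorname{tr}Q'|\le4.5\sqrt\kappa,\qquad|\Pi'x|^2\le5.5\kappa.$$
Also $|\operatorname{tr}Q\Pi'|\le\sqrt\kappa$ and $|x^\top Q\Pi'x|\le|\Pi'x||Qx|$. Therefore
$$|x_k|\,|x^\top Qx-\operatorname{tr}Q|\le6\sqrt\kappa\,|x_k|(1+|Qx|)\le6\sqrt\kappa\,(1+x_k^2+|Qx|^2).$$
The right side is quadratic in $x$, with mean $18\sqrt\kappa$.

*The remainder.* For each $b_i^*\ne0$, add to the list the shifts of $x$ by $\pm\sqrt{2\kappa}\,b_i^*/|b_i^*|$. A passing $x$ then lies in the convex set
$$\mathcal C=\{x:\ |b_i^{*\top}x|\le\sqrt{2\kappa}\,|b_i^*|\ \text{ for all }i\},$$
which has probability at least $1-2de^{-\kappa}\ge3/4$. By (15) and $\lambda_N\le12$, we have $\|\nabla^2R\|\lesssim\sqrt\kappa/r$ on $\mathcal C$, and
$$\mathbb E_q|\nabla R|^2=\tfrac12\sum_{i,j}c_ic_j(b_i^{*\top}b_j^*)^3\lesssim1.$$
Lemma 8 with $t=2r$ shows that $R\le K^{c_2}r\sqrt\kappa$ on $\mathcal C$, outside a set of $q$-probability at most $e^{-2r^2}$. Here $c_2$ is an absolute constant.

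*The majorant.* Define
$$f=P_2+6\sqrt\kappa\sum_{k<N}|Q_k|_F\,\big(1+x_k^2+|\hat Q_kx|^2\big)+K^{c_2}r\sqrt\kappa.$$
Then $P\le f$ at every passing point outside the exceptional set, and Lemma 5 gives the bound on $\mathbb E_qf$.

By (19) and Lemma 5, $\operatorname{sd}_q(f-P)\lesssim\sqrt{\kappa rJ(q)}$. The three nonconstant Hermite components of $P$ under $q$ have norms at most
$$\big|M^\top\big(\nabla\bar P(\mu)+\tfrac12\nabla^3P(\cdot,C-I)\big)\big|,\qquad|M^\top\nabla^2P(\mu)M|_F,\qquad|T|_F.$$
Each is $\lesssim r^2$, by (H1), (H2), (G4), (G5) and (14). This gives the bound on $\operatorname{sd}_q(f)$. ∎

### Proof of Theorem 2

Fix a small constant $\beta>0$ and let $n$ be large. Implied constants do not depend on $\beta$.

*Choice of the problem.* On the unit sphere, with uniform probability measure $du$, let $h(u)=\sqrt n\sum G_{ijk}u_iu_ju_k$, where the $G_{ijk}$ are independent standard normals. Put $T=h/(c_3n)$, regarded as a symmetric form, with $c_3$ a large absolute constant. With high probability,
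$$\|T\|\le1,\qquad|T(\cdot,I)|=O(\sqrt n),\qquad\ln\int e^{bh}\,du=\frac{b^2n}2+o(n)\quad(b=\beta,\,2\beta).$$
The first two are standard Gaussian estimates. The third is the usual high-temperature calculation for a spherical spin glass. The integral has mean $e^{b^2n/2}$ and relative second moment $\iint e^{b^2n(u^\top u')^3}du\,du'=O(1)$, and its logarithm is $b\sqrt n$-Lipschitz in $G$. Paley-Zygmund and Gaussian concentration then give the claim.

Fix such a $T$. Apply Lemma 7 with $\eta=\beta^2$ and $r^2=4c_3n^2/\beta$, so that $\theta T=\beta h$ and $L=\Theta(n^2/\beta)$. Rescale to $x=z\sqrt n/r$ and write $u=x/|x|$. From now on $\pi$ is the conditional density of $x$, and $\phi$ is the standard Gaussian density in $x$.

The angular density of $\pi$ is proportional to (7). Given $u$, the ratio of the radial densities of $\pi$ and $\phi$ is decreasing beyond the boundary of the event, and is $O(r^2)$ at the boundary. Therefore
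$$\pi(x)/\phi(x)\le\exp\big(\beta h(u)-\beta^2n/2+O(\beta^3n)\big).$$
This has two consequences. First, $\int\pi^2/\phi\le e^{2\beta^2n}$, so every set $A$ satisfies
$$\pi(A)\le e^{\beta^2n}\sqrt{\phi(A)}.\tag{20}$$
Second, $\pi(h(u)\le\beta n/4)\le e^{-\beta^2n/5}$. Since $|x|\ge\sqrt n/2$ on the event, the set
$$E_0=\big\{x:\ |x|\le2\sqrt n,\ T(x)\ge\beta n^{3/2}/(32c_3)\big\}$$
has $\pi(E_0)\ge1-e^{-\Omega(\beta^2n)}$.

*Gaussians far from $\phi$.* Let $q=\mathsf N(\mu,C)$. If $\int\sqrt{q\phi}\le e^{-4\beta^2n}$, take $E_q=\{q\le\phi\}$. Both $q(E_q)$ and $\phi(E_q^c)$ are at most $e^{-4\beta^2n}$, and (20) gives $\pi(E_q^c)\le e^{-\beta^2n}$.

*Gaussians close to $\phi$.* Otherwise, in an eigenbasis of $C$ with eigenvalues $\lambda_k$,
$$-\ln\int\sqrt{q\phi}=\sum_k\Big(\frac{\mu_k^2}{4(1+\lambda_k)}+\frac12\ln\frac{1+\lambda_k}{2\sqrt{\lambda_k}}\Big)\le4\beta^2n.$$
Let $\Pi$ project onto the eigenspaces with $\lambda_k>2$, and put $\mu'=(I-\Pi)\mu$ and $C'=(I-\Pi)C$. The last display shows that $\operatorname{rank}\Pi$, $|\mu'|^2$ and $|C'-I|_F^2$ are all $O(\beta^2n)$. By (20), for a large constant $c_4$ the set
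$$E_q=E_0\cap\{|\Pi x|\le c_4\beta\sqrt n\}$$
has $\pi(E_q)\ge1-e^{-\Omega(\beta^2n)}$.

Under $q$, condition on a value of $\Pi x$ of norm at most $c_4\beta\sqrt n$. Then $x=w+C'^{1/2}\xi$, with $\xi$ standard normal and $|w|=O(\beta\sqrt n)$. Since $|T(w,\cdot,\cdot)|_F\le\sqrt n\,|w|$,
$$\mathbb ET(x)=T(w)+3T(w,I)+3T(w,C'-I)=O(\beta^2n^{3/2}).$$
For small $\beta$, this is less than half the level in the definition of $E_0$.

Apply Lemma 8 to $\xi\mapsto T(x)-\mathbb ET(x)$ on the convex set $\{|x|\le4\sqrt n\}$. We may take $s=O(n)$, $\delta=O(\sqrt n)$, and $t$ a small multiple of $\beta\sqrt n$. This gives $q(E_q)\le e^{-\Omega(\beta^2n)}$.

Every Gaussian is thus $e^{-\Omega(\beta^2n)}$-blind. Since $\beta$ is fixed, $n$ is of order $\sqrt L$. The statement about mixtures follows from (2). ∎

The last lemma is a local form of second-order Gaussian concentration (compare [1]).

**Lemma 8 (Concentration on a Convex Set).** *Let $R\in C^2(\mathbb R^n)$ satisfy $\mathbb ER(Z)=0$ and $\mathbb E|\nabla R(Z)|^2\le s^2$. Let $\mathcal C$ be a closed convex set of probability at least $3/4$ on which $\nabla^2R\preceq\delta I$, with $\delta\ge0$. Then for $t\ge1$,*
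$$\mathbb P\big(Z\in\mathcal C,\ R(Z)>6st+\delta t^2\big)\le\overline\Phi(t).$$

*Proof.* The Poincaré inequality gives $\mathbb ER^2\le s^2$. By Chebyshev's inequality, the set $\mathcal C_0=\{z\in\mathcal C:|R(z)|\le3s,\ |\nabla R(z)|\le3s\}$ has probability at least $3/4-2/9>1/2$. By isoperimetry, $Z$ is within distance $t$ of a point of $\mathcal C_0$, except with probability $\overline\Phi(t)$. If also $Z\in\mathcal C$, the segment joining the two points lies in $\mathcal C$, and Taylor's formula gives $R(Z)\le3s+3st+\delta t^2/2$. ∎
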